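Claude

*Autonomous unpublished manuscript*

UDC 519.85

# A SHARP TOLERANCE CONDITION FOR CONVERGENCE OF THE ITERATES OF THE INEXACT HYBRID HS AND PRP METHOD ON CONVEX FUNCTIONS

We ask for which tolerances $\epsilon_k$ the iterates of Zhou's inexact hybrid HS and PRP method converge. For a convex function on $R^n$ with a Lipschitz gradient and a minimizer, they converge to a minimizer along a path of finite length whenever $\sum\sqrt{\epsilon_k}<\infty$. For every nonincreasing summable sequence violating this condition, we give a smooth coercive convex function of two variables on which the iterates oscillate forever along a segment. This happens with exact function and gradient values, from an open set of initial points. For the Moreau–Yosida version of the method, the condition is necessary and sufficient without monotonicity. The convergence proof rests on a general estimate: strong descent on a convex function in $R^n$ with a minimizer has finite length under arbitrary summable perturbations.

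**1. Introduction.** We consider the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f$ is convex and differentiable with gradient $g$. We write $X^*$ for the solution set and $g_k=g(x_k)$. Zhou [19] combined the three-term PRP and HS directions of [17, 18] into a conjugate gradient method that needs only approximations $f^a(x,\epsilon)$ and $g^a(x,\epsilon)$ of $f(x)$ and $g(x)$. Given tolerances $\epsilon_k$, put $g^a_k=g^a(x_k,\epsilon_k)$ and $y_k=g^a_{k+1}-g^a_k$. The method is $x_{k+1}=x_k+\alpha_kd_k$, where $d_0=-g_0^a$ and

$$d_{k+1}=-g^a_{k+1}+\frac{(y_k^Tg^a_{k+1})\,d_k-(d_k^Tg^a_{k+1})\,y_k}{\max\{d_k^Ty_k,\ \|g^a_k\|^2\}}. \tag{1.2}$$

The stepsize is the largest of the numbers $\rho^j\|g^a_k\|^2/\|d_k\|^2$, $j=0,1,\ldots,$ for which

$$f^a(x_k+\alpha_kd_k,\rho_1\epsilon_k)\le f^a(x_k,\epsilon_k)-\delta\|\alpha_kd_k\|^2+2\epsilon_k. \tag{1.3}$$

Here $\delta>0$ and $\rho,\rho_1\in(0,1)$ are fixed.

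Corollaries 3.1 and 4.1 of [19] state that $f(x_k)$ tends to the minimum if $\sum\epsilon_k<\infty$, a level set is bounded and $g$ is Lipschitz continuous. They do not say whether $x_k$ has a limit. The question is not a formality: Bolte and Pauwels [7] showed that even steepest descent with exact line search may have no limit on a smooth coercive convex function.

Three tools are commonly used to prove convergence of iterates.

- Quasi-Fejér monotonicity and nonexpansiveness cover steepest descent with Armijo steps [8], the inexact proximal point method [15] and perturbed projection methods [4]. The direction (1.2) has a component orthogonal to the gradient, which these arguments do not control.
- The Kurdyka–Łojasiewicz inequality allows general descent directions [1, 3], but it fails for some smooth convex functions [6, 7]. Perturbed scaled gradient methods are treated in [13] under hypotheses of strong convexity type.
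- Bounded self-contracted curves in finite dimension have finite length [9, 14, 16], as do some relaxations of them [10]. This gives length bounds for gradient and proximal methods [5, 12]. These results impose a condition on the whole future of each point of the curve, whereas (1.3) lets the iterates return to regions they have left.

To our knowledge, no known result decides the question for (1.2), (1.3). The purpose of this paper is to show that the dividing line is

$$\sum_{k=0}^\infty\sqrt{\epsilon_k}<\infty. \tag{1.4}$$

If $g$ is Lipschitz continuous on $R^n$ and $X^*\neq\emptyset$, we prove that

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|\le C\Big(\operatorname{dist}(x_0,X^*)+\sum_{k=0}^\infty\sqrt{\epsilon_k}\Big). \tag{1.5}$$

We deduce this from a length estimate for paths in which descent steps are mixed with arbitrary steps. Measuring progress along a finite net of directions is an idea from the theory of self-contracted curves [9, 10]. The main additional difficulty is that a short arbitrary step can undo the decrease of $f$ obtained over a long part of the path.

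Conversely, if nonincreasing summable tolerances violate (1.4), the method can fail even when all its data are exact. The term $2\epsilon_k$ in (1.3) sustains a small oscillation across $X^*$, which drives a slow motion along $X^*$. Arora, Li and Panigrahi [2] found a motion of this kind for normalized gradient descent, where it is a gradient flow. In our example it is a Hamiltonian flow, and it never stops. Thus, for $\epsilon_k=(k+1)^{-p}$, the theory of [19] admits every $p>1$, while convergence of the iterates is guaranteed exactly when $p>2$.

Section 2 contains the general length estimate. We prove (1.5) in Section 3 and construct the example in Section 4. Section 5 treats the Moreau–Yosida regularization.

**2. Perturbed descent paths and their length.** Throughout this section, $n$ and $\sigma\in(0,1]$ are fixed.

***Definition* 2.1.** A *path* consists of a function $f\colon R^n\to R$, points $x_0,\ldots,x_N$, numbers $\ell_k\ge\|x_{k+1}-x_k\|$, and a division of the steps $k=0,\ldots,N-1$ into *regular* and *free* ones. Each regular step has a unit vector $v_k$, its *normal*, such that

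$$a_k(z):=v_k^T(z-x_k)-\sigma\ell_k\ge0\quad\text{whenever}\quad f(z)\le f(x_{k+1}). \tag{2.1}$$

Nothing is required of free steps.

An interval $I=[p,q)$ consists of the steps $p,\ldots,q-1$ and the points $x_p,\ldots,x_q$. It is itself a path. A *cut* of $I$ is an affine function $a=\sum\lambda_ka_k$, where $k$ runs over the regular steps of $I$, $\lambda_k\ge0$ and $\sum\lambda_k\le1$. Put

$$T(I)=\sum_{k\in I}\ell_k,\qquad E(I)=\sum_{k\in I\text{ free}}\ell_k,\qquad D(I)=\max_{a\text{ a cut of }I}\{-a(x_p)\},\qquad f_I=\min_{p\le j\le q}f(x_j).$$

The zero function is a cut, so $D(I)\ge0$. For the whole path we write $T$, $E$ and $D$. Every cut $a$ of $I$ satisfies

$$\|\nabla a\|\le1,\qquad a(z)\ge0\ \text{ if }f(z)\le f_I,\qquad a(x_j)\le T(I)\ \text{ for }p\le j\le q. \tag{2.2}$$

We shall use the following implication for nonnegative numbers, which is immediate by induction:

$$T_j\le C\Big(A+\sum_{i<j}T_i\Big)\quad(j=1,\ldots,m)\quad\Longrightarrow\quad A+\sum_{j=1}^mT_j\le(1+C)^mA. \tag{2.3}$$

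Call a compact subset $S$ of the unit sphere *tame* if there are $\eta,C>0$ such that $T\le C(D+E)$ for every path whose normals all lie within distance $\eta$ of $S$. The empty set is tame, because $T=E$ for a path without regular steps.

**Lemma 2.1.** *Let $S$ be a nonempty compact subset of the unit sphere. If every proper compact subset of $S$ is tame, then $S$ is tame.*

**Proof.** (i) *Choice of constants.* Let $V$ be the linear span of $S$, and let $P$ be the orthogonal projection onto $V$. Take a basis $u_1,\ldots,u_m\in S$ of $V$ and put $v=(u_1+\cdots+u_m)/(m+1)$. By continuity of coordinates, there is $r\in(0,1)$ with the following property. If $u_i',w\in V$, $\|u_i'-u_i\|\le2r$ and $\|w-v\|\le r$, then $w=\sum\lambda_iu_i'$ with $\lambda_i\ge0$ and $\sum\lambda_i\le1$.

The sets $S_i=\{u\in S:\|u-u_i\|\ge r\}$ are tame. Choose constants $\eta_0$ and $C_0\ge1/\sigma$ that serve for all of them. Put $b=\frac12(1+C_0)^{-2}$, let $U\subset V$ be a finite $(br/4)$-net of the unit ball of $V$, and put

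$$c=\tfrac12(1+2/b)^{-|U|},\qquad\eta=\min\{\eta_0,\ rc/4\}.$$

Consider a path whose normals lie within $\eta$ of $S$. All its cuts satisfy $\|\nabla a-P\nabla a\|\le\eta$.

Call an interval *rich* if, for each $i$, it has a normal within $2r$ of $u_i$. By the choice of $r$,

$$\text{if $I$ is rich, $w\in V$ and $\|w-v\|\le r$, then $I$ has a cut $a^w$ with $P\nabla a^w=w$.} \tag{2.4}$$

If $I$ is not rich, then, since $\eta\le r$, all its normals lie within $\eta$ of a single set $S_i$. Hence

$$T(I)\le C_0\big(D(I)+E(I)\big). \tag{2.5}$$

Inequality (2.5) also holds for every interval of one step, because $C_0\ge1/\sigma$.

(ii) *Decomposition of the path.* A *block* is a rich interval $B=[p,q)$ such that $[p,q-1)$ is not rich. Apply (2.5) to $[p,q-1)$ and $[q-1,q)$. Since cuts are 1-Lipschitz, (2.3) gives $2bT(B)\le D(B)+E(B)$. Call $B$ *heavy* if $E(B)\ge bT(B)$, and *light* otherwise. A light block satisfies $D(B)>bT(B)>0$.

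Start at $p=0$. If $[p,N)$ is not rich, call it the *tail* and stop. Otherwise let $B=[p,q)$ be the block starting at $p$.

- If $B$ is heavy, remove it and continue from $q$.
- If $B$ is light, choose $p'$ with $p\le p'\le q$ and $f(x_{p'})=f_B$. By (2.2) and $D(B)>0$, we have $p'>p$. Remove $[p,p')$ and continue from $p'$.

A maximal union of consecutive pieces of the second kind is a *chain*. The path is now divided into heavy blocks, chains and the tail.

(iii) *An estimate for a chain.* Let $X_0,\ldots,X_s$ be the successive endpoints of the pieces of a chain $J$. For $i<s$, let $B_i$ be the light block starting at $X_i$, which may extend beyond $J$. Put $t_i=T(B_i)$ and $\Lambda=\sum t_i$. Then

$$T(J)\le\Lambda,\qquad\|X_{i+1}-X_i\|\le t_i,\qquad f(X_{i+1})=f_{B_i}\le f(X_i).$$

We claim that one of the blocks $B_i$ has a cut $a$ such that

$$a(X_0)\le-cT(J),\qquad a(z)\ge0\ \text{ if }f(z)\le f(X_s). \tag{2.6}$$

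The second property holds for every cut of every $B_i$. Let $\Delta$ be the maximum of $-a(X_0)$ over all these cuts. It suffices to show that $\Delta\ge c\Lambda$.

For each $i$, take a cut $a'$ of $B_i$ with $a'(X_i)\le-bt_i$. Choose $u\in U$ within $br/4$ of $(1-b/4)P\nabla a'+(b/4)v$, and call $u$ the *type* of $i$. Then $u=(1-b/4)P\nabla a'+(b/4)w$ for some $w\in V$ with $\|w-v\|\le r$. By (2.2) and (2.4), the cut $A_i=(1-b/4)a'+(b/4)a^w$ of $B_i$ satisfies

$$\|\nabla A_i-u\|\le\eta,\qquad A_i(X_i)\le-\frac b2t_i,\qquad A_i(X_j)\ge0\quad(j>i).$$

Let $i_1<\cdots<i_h$ be the indices of type $u$, and put $\Lambda_u=t_{i_1}+\cdots+t_{i_h}$. For $l<h$, the last display gives

$$u^T(X_{i_{l+1}}-X_{i_l})\ge\frac b2t_{i_l}-\eta\|X_{i_{l+1}}-X_{i_l}\|.$$

Summing over $l$, we obtain

$$-A_{i_h}(X_{i_1})=-A_{i_h}(X_{i_h})+\nabla A_{i_h}^T(X_{i_h}-X_{i_1})\ge\frac b2\Lambda_u-2\eta\Lambda.$$

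The left side is at most $\Delta+\|X_{i_1}-X_0\|$. Order the types that occur by their first occurrence. Every index below $i_1$ has a type preceding $u$, so

$$\Lambda_u\le\frac2b\Big(\Delta+2\eta\Lambda+\sum_{u'\text{ preceding }u}\Lambda_{u'}\Big).$$

By (2.3), $2c\Lambda\le\Delta+2\eta\Lambda$. Since $\eta\le c/2$, the claim follows.

(iv) *A chain that follows a heavy block.* Suppose that $J$ is immediately preceded by a heavy block $B$, and put $e=X_s-X_0$. We show that

$$v^Te\ge\frac{rc}2T(J)-\frac2cT(B). \tag{2.7}$$

First let $f_B\le f(X_s)$. Apply (2.6) to a point $z$ of $B$ with $f(z)=f_B$. This gives $cT(J)\le\|z-X_0\|\le T(B)$. Hence $v^Te\ge-T(J)\ge T(J)-2T(B)/c$, which implies (2.7).

Now let $f_B>f(X_s)$. Applying (2.6) to $z=X_s$ gives $\nabla a^Te\ge cT(J)$, so $\|Pe\|\ge(c-\eta)T(J)$. Choose $w\in V$ with $\|w-v\|\le r$ and $w^Te=v^Te-r\|Pe\|$. The cut $a^w$ of $B$ satisfies $a^w(X_s)\ge0$ and $a^w(X_0)\le T(B)$. Thus $w^Te\ge-T(B)-\eta T(J)$, and

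$$v^Te\ge(rc-2\eta)T(J)-T(B).$$

This again implies (2.7).

(v) *Summation.* If there are heavy blocks, let $I=[p,q)$ run from the start of the first to the end of the last. Let $W$ be the sum of $T(B)$ over these blocks, so that $W\le E(I)/b$. Each chain in $I$ is preceded by its own heavy block. By (2.7),

$$v^T(x_q-x_p)\ge\frac{rc}2\big(T(I)-W\big)-\frac2cW-W\ge\frac{rc}2T(I)-\frac4cW.$$

The cut $a^v$ of the last heavy block satisfies $a^v(x_q)\le W$. Therefore

$$D(I)\ge-a^v(x_p)\ge v^T(x_q-x_p)-\eta T(I)-W\ge\frac{rc}4T(I)-\frac5{bc}E(I). \tag{2.8}$$

The whole path consists of at most four consecutive intervals $I_j$: a chain, the interval $I$, another chain, and the tail. At the initial point of $I_j$, every cut of the whole path is at least $-D-\sum_{i<j}T(I_i)$. Hence (2.5), (2.6) and (2.8) give

$$T(I_j)\le C_1\Big(D+E+\sum_{i<j}T(I_i)\Big),\qquad C_1=\max\Big\{C_0,\ \frac{20}{brc^2}\Big\}.$$

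By (2.3), $T\le(1+C_1)^4(D+E)$. The constants $\eta$ and $C_1$ do not depend on the path.

Lemma 2.1 is proved.

**Theorem 2.1.** *There is a constant $C=C(n,\sigma)$ such that, for every path and every $z$ with $f(z)\le\min_kf(x_k)$,*

$$T\le C\big(\|x_0-z\|+E\big).$$

**Proof.** By (2.2), $D\le\|x_0-z\|$. So it is enough to show that the unit sphere is tame. Suppose that it is not.

Consider a family of compact sets that are not tame, totally ordered by inclusion. If its intersection were tame with constants $\eta,C$, then by compactness some member would lie within $\eta/2$ of the intersection. That member would be tame with constants $\eta/2,C$. Hence the intersection is not tame.

By Zorn's lemma, there is a minimal compact subset of the sphere that is not tame. It is nonempty, which contradicts Lemma 2.1.

Theorem 2.1 is proved.

The next consequence applies to any method satisfying the strong descent condition of [1].

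***Corollary* 2.1.** *Let $f\colon R^n\to R$ be convex with $X^*\ne\emptyset$. Let $x_{k+1}=x_k^++r_k$, where the vectors $r_k$ are arbitrary. Suppose that for each $k$ either $x_k^+=x_k$, or*

$$f(x_k)-f(x_k^+)\ge\sigma\|\zeta_k\|\,\|x_k^+-x_k\|\quad\text{for some nonzero }\zeta_k\in\partial f(x_k).$$

*Then $\sum\|x_{k+1}-x_k\|\le C(n,\sigma)\big(\operatorname{dist}(x_0,X^*)+\sum\|r_k\|\big)$.*

**Proof.** Consider $x_0,x_0^+,x_1,x_1^+,\ldots$ with the Euclidean step lengths. By the subgradient inequality, a nonzero step from $x_k$ to $x_k^+$ is regular with normal $-\zeta_k/\|\zeta_k\|$. Declare the other steps free, and apply Theorem 2.1 to every initial part of the sequence.

Corollary 2.1 is proved.

**3. Inexact algorithm and convergence of its iterates.** The following is Algorithm 3.1 of [19]. We add a rule for the case $g_k^a=0$, in which its formulas are undefined. The rule is never invoked in our counterexamples.

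***Algorithm* 3.1.**

***Step* 0.** Take $x_0\in R^n$, $\delta>0$, $\rho,\rho_1\in(0,1)$ and a positive summable sequence $\{\epsilon_k\}$. Put $d_0=-g_0^a$ and $k=0$.

***Step* 1.** If $g_k^a=0$, put $x_{k+1}=x_k$ and $d_{k+1}=-g^a_{k+1}$, and go to Step 3.

***Step* 2.** Find $\alpha_k$ from (1.3), put $x_{k+1}=x_k+\alpha_kd_k$, and find $d_{k+1}$ from (1.2).

***Step* 3.** Increase $k$ by one and return to Step 1.

**Assumption 3.1.** (i) *The function $f$ is convex, $X^*\neq\emptyset$, and $g$ is $L$-Lipschitz on $R^n$.*

(ii) *For some $\mu\ge0$, the approximations used by the algorithm satisfy*

$$|f^a(x,\epsilon)-f(x)|\le\epsilon,\qquad\|g^a(x,\epsilon)-g(x)\|\le\mu\sqrt\epsilon.$$

The bound $\|g^a(x,\epsilon)-g(x)\|\le\epsilon$ assumed in [19] is a special case, with $\mu=\max_k\sqrt{\epsilon_k}$.

Write $s_k=x_{k+1}-x_k$ and $e_k=\sqrt{\epsilon_k}$. Formula (1.2) gives $d_k^Tg_k^a=-\|g_k^a\|^2$. The first trial step has length $\bar t_k=\|g_k^a\|^2/\|d_k\|$, and we put $\bar t_k=0$ if $g_k^a=0$. Thus $\|s_k\|\le\bar t_k\le\|g_k^a\|$. From (1.3),

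$$f(x_{k+1})\le f(x_k)-\delta\|s_k\|^2+4\epsilon_k. \tag{3.1}$$

**Lemma 3.1.** *Let Assumption 3.1 hold. Then the line search terminates, and $\|s_k\|\ge c_1\bar t_k$, where*

$$c_1=\min\{1,\rho/L_1\},\qquad L_1=\delta+\frac L2+\frac{\mu^2}{4(1-\rho_1)}.$$

**Proof.** If a trial step of length $t$ is rejected, then

$$(1-\rho_1)\epsilon_k-\delta t^2<f\Big(x_k+t\frac{d_k}{\|d_k\|}\Big)-f(x_k)\le-t\bar t_k+t\mu e_k+\frac L2t^2.$$

Since $t\mu e_k\le(1-\rho_1)\epsilon_k+\mu^2t^2/(4(1-\rho_1))$, it follows that $t>\bar t_k/L_1$. So the search terminates, and either $\|s_k\|=\bar t_k$ or $\|s_k\|/\rho>\bar t_k/L_1$.

Lemma 3.1 is proved.

After a very short step, errors may dominate $y_k$, and then we have no uniform bound on the angle between $d_{k+1}$ and $-g_{k+1}$. We therefore consider steps in pairs. Put $Q=\max\{1,4/\sqrt\delta\}$, and call $k$ *long* if $\|s_k\|>Q(e_k+e_{k+1})$.

**Lemma 3.2.** *Let Assumption 3.1 hold, let $k$ be long, and put $\ell=\|s_k\|+\|s_{k+1}\|$. Then $g_k\neq0$ and*

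$$f(x_k)-f(x_{k+2})\ge\frac{\delta}{4c_2}\|g_k\|\,\ell,\qquad c_2=\frac{1+2L+2\mu}{c_1}.$$

**Proof.** We have $\|y_k\|\le L\|s_k\|+\mu(e_k+e_{k+1})\le(L+\mu)\bar t_k$. Since $s_k\neq0$, formula (1.2) applies and gives

$$\|d_{k+1}\|\le\|g^a_{k+1}\|\Big(1+\frac{2\|y_k\|\,\|d_k\|}{\|g_k^a\|^2}\Big). \tag{3.2}$$

Hence $\|d_{k+1}\|\le(1+2L+2\mu)\|g^a_{k+1}\|$. By Lemma 3.1,

$$\|g^a_{k+1}\|\le(1+2L+2\mu)\bar t_{k+1}\le c_2\|s_{k+1}\|.$$

Consequently $\|g_k\|\le L\|s_k\|+\mu e_{k+1}+\|g^a_{k+1}\|\le c_2\ell$. On the other hand, (3.1) yields

$$f(x_k)-f(x_{k+2})\ge\frac\delta2\ell^2-\frac4{Q^2}\ell^2\ge\frac\delta4\ell^2>0.$$

So $x_k$ is not a minimizer, and both assertions follow.

Lemma 3.2 is proved.

**Theorem 3.1.** *Let Assumption 3.1 and (1.4) hold. Then the sequence generated by Algorithm 3.1 satisfies (1.5), with $C$ depending only on $n,L,\mu,\delta,\rho,\rho_1$, and it converges to a point of $X^*$.*

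**Proof.** We pass through the iterates starting at $k=0$. If $k$ is long, we go from $x_k$ to $x_{k+2}$ and assign this step the number $\|s_k\|+\|s_{k+1}\|$. Otherwise we go to $x_{k+1}$, assign the number $\|s_k\|$, and declare the step free.

If $k$ is long and $f(z)\le f(x_{k+2})$, convexity gives $-g_k^T(z-x_k)\ge f(x_k)-f(x_{k+2})$. By Lemma 3.2, the steps of the first kind satisfy (2.1) with normal $-g_k/\|g_k\|$ and $\sigma=\min\{1,\delta/(4c_2)\}$. The free steps have total length at most $2Q\sum e_k$. Apply Theorem 2.1 to every initial part, with $z$ the point of $X^*$ nearest to $x_0$. This proves (1.5), so $x_k$ tends to some $x_\infty$.

Suppose that $g(x_\infty)\neq0$. Then $g_k^a\to g(x_\infty)$ and $y_k\to0$. For large $k$, (3.2) gives $\|d_{k+1}\|\le\|g_{k+1}^a\|+\frac12\|d_k\|$. Hence $\{d_k\}$ is bounded and $\liminf\bar t_k>0$. By Lemma 3.1 this contradicts $s_k\to0$.

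Theorem 3.1 is proved.

***Remark* 3.1.** The tolerances need not be monotone, and the level sets need not be bounded. The proof also applies with exact data and $\epsilon_k\equiv0$, that is, to Algorithm 2.1 of [19].

**4. Nonconvergence with exact function and gradient values.** In this section $f^a=f$ and $g^a=g$, so the tolerances enter only through the last term of (1.3). Our example is the sum of the distances to two points, smoothed near those points.

Choose an integer $j_0\ge0$ such that

$$M:=\tfrac32\rho^{-j_0}\ge\max\{4,8\delta\}.$$

Let $\nu$ be the convolution of $\max\{|t|,1/8\}$ with a smooth even probability density supported in $[-1/16,1/16]$. Then $\nu$ is smooth, even, convex and constant near $0$. Moreover $\nu(t)\ge|t|$, with equality for $|t|\ge1/4$. For $x=(w,z)\in R^2$, define

$$\varphi(x)=\frac M2\Big(\nu\big(\|x-(0,1)\|\big)+\nu\big(\|x+(0,1)\|\big)-2\Big).$$

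This function is $C^\infty$, convex, coercive and nonnegative. Its gradient has a Lipschitz constant $L$ depending only on $\delta$ and $\rho$.

Put $K(z)=M/(1-z^2)$ and $G(z)=K'(z)/K(z)=2z/(1-z^2)$. For $|z|\le1/2$, expansion of the two square roots gives

$$\varphi=\tfrac12K(z)w^2+O(w^4),\qquad\varphi_w=K(z)w+O(|w|^3),\qquad\varphi_z=\tfrac12K'(z)w^2+O(w^4). \tag{4.1}$$

Here and below, the constants in $O(\cdot)$ depend only on $\delta$ and $\rho$.

Apply Algorithm 3.1 to $\varphi$. Write $x_k=(w_k,z_k)$, $m_k=|w_k|$ and $\kappa_k=\operatorname{sign}w_k$. When $m_k>0$, define angles in $(-\pi,\pi]$ by

$$g_k=\|g_k\|(\kappa_k\cos\chi_k,\ \sin\chi_k),\qquad d_k=\|d_k\|(-\kappa_k\cos\psi_k,\ \sin\psi_k),$$

and put

$$\tau_k=m_k+m_{k+1},\qquad\xi_k=\psi_k+\tfrac34G(z_k)m_k.$$

For a small constant $\beta>0$, call $k$ *admissible* if

$$0<m_k\le\beta,\qquad|z_k|\le1/8,\qquad|\psi_k|\le1/8.$$

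For such $k$ we have $\|s_k\|\le\|g_k\|=O(m_k)$. Thus, for small $\beta$, (4.1) applies to $x_k$ and to all trial points. In particular,

$$\chi_k=\tfrac12G(z_k)m_k+O(m_k^3). \tag{4.2}$$

The first lemma shows that each step crosses the line $w=0$ and that the amplitude decays slowly.

**Lemma 4.1.** *There is $c_3>0$, depending only on $\delta$ and $\rho$, with the following property. If $\beta$ is sufficiently small and $k$ is admissible, then $\kappa_{k+1}=-\kappa_k$, $\tau_k=\|s_k\|\cos\psi_k$, and*

$$m_{k+1}\ge\min\{m_k,\ c_3\sqrt{\epsilon_k}\}. \tag{4.3}$$

**Proof.** The identity $g_k^Td_k=-\|g_k\|^2$ gives $\bar t_k=\|g_k\|\cos(\psi_k+\chi_k)$. So the $j$th trial step changes $w_k$ into $(1-r_j)w_k$, where

$$r_j=\frac{\rho^j\bar t_k\cos\psi_k}{m_k}=\rho^jK(z_k)\cos^2\psi_k\,\big(1+O(m_k)\big).$$

We have $63/64\le\cos^2\psi_k/(1-z_k^2)\le64/63$. For small $\beta$, it follows that $1.45\le r_{j_0}\le1.55$ and $r_0\ge2$.

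The trial step with $j=j_0$ has length at most $1.6m_k$. It decreases $\varphi$ by at least

$$\tfrac12K(z_k)m_k^2\big(1-0.55^2-O(m_k)\big)\ge\tfrac13Mm_k^2\ge\delta(1.6m_k)^2.$$

Hence the accepted index $j$ is at most $j_0$, and $r_j\ge1.45$. This proves the first two assertions. It also gives $m_{k+1}=(1-1/r_j)\|s_k\|\cos\psi_k\ge0.3\|s_k\|$.

If $j=0$, then $m_{k+1}\ge m_k$. If $j>0$, the length $t=\|s_k\|/\rho$ was rejected. Since $d_k$ is a descent direction, this implies $(L/2+\delta)t^2>2\epsilon_k$. So (4.3) holds with $c_3=0.3\rho\sqrt{2/(L/2+\delta)}$.

Lemma 4.1 is proved.

The next lemma shows that $(z_k,\xi_k)$ follows, up to second-order terms, the Euler scheme for the Hamiltonian

$$H(z,\xi)=-\ln\cos\xi-\tfrac14\ln(1-z^2).$$

**Lemma 4.2.** *If $\beta$ is sufficiently small and $k$ is admissible, then*

$$z_{k+1}-z_k=\tau_k\tan\xi_k+O(\tau_k^2),\qquad\xi_{k+1}-\xi_k=-\tfrac14\tau_kG(z_k)+O(\tau_k^2), \tag{4.4}$$

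*and*

$$H(z_{k+1},\xi_{k+1})-H(z_k,\xi_k)=O(\tau_k^2). \tag{4.5}$$

**Proof.** By Lemma 4.1, $z_{k+1}-z_k=\tau_k\tan\psi_k$. This gives the first relation in (4.4).

Identify a vector $(w,z)$ with the complex number $\kappa_{k+1}w+iz$. Then $d_k$, $g_{k+1}$ and $-d_{k+1}$ have arguments $\psi_k$, $\chi_{k+1}$ and $-\psi_{k+1}$, respectively. By (4.1),

$$y_k=K(z_k)\tau_k+O(\tau_k^2)+i\Big(\tfrac12K'(z_k)(m_{k+1}^2-m_k^2)+O(\tau_k^3)\Big),$$

where both error terms are real. Writing $\omega_k$ for the argument of $y_k$, we get

$$\omega_k=\tfrac12G(z_k)(m_{k+1}-m_k)+O(\tau_k^2),\qquad\chi_{k+1}=\tfrac12G(z_k)m_{k+1}+O(\tau_k^2).$$

Since $|\psi_k-\chi_{k+1}|<\pi/2$, we have $d_k^Ty_k=d_k^Tg_{k+1}+\|g_k\|^2>\|g_k\|^2$. The denominator in (1.2) is therefore the HS one, $\|d_k\|\|y_k\|\cos(\psi_k-\omega_k)$. The numerator equals $i\|d_k\|\|y_k\|\sin(\psi_k-\omega_k)\,g_{k+1}$. Hence

$$-d_{k+1}=g_{k+1}\big(1-i\tan(\psi_k-\omega_k)\big).$$

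Comparing arguments, we obtain

$$\psi_{k+1}=\psi_k-\chi_{k+1}-\omega_k=\psi_k-G(z_k)\big(m_{k+1}-\tfrac12m_k\big)+O(\tau_k^2).$$

The term $\frac34G(z_k)m_k$ in $\xi_k$ changes by $\frac34G(z_k)(m_{k+1}-m_k)+O(\tau_k^2)$. Adding the two changes gives the second relation in (4.4).

Finally, $H_z=G/4$ and $H_\xi=\tan\xi$. So the first-order terms in the Taylor expansion of the left side of (4.5) cancel.

Lemma 4.2 is proved.

**Theorem 4.1.** *Let $\delta>0$ and $\rho,\rho_1\in(0,1)$. Let $\{\epsilon_k\}$ be positive and nonincreasing, with $\sum\epsilon_k<\infty$ and $\sum\sqrt{\epsilon_k}=\infty$. Then, for all sufficiently large $A$, the function*

$$f(x)=A^2\varphi(x/A)$$

*has the following property. For every $x_0$ in a nonempty open subset of $R^2$, the cluster points of the sequence generated by Algorithm 3.1 with exact function and gradient values form a nondegenerate segment of minimizers. The function $f$ is $C^\infty$, convex and coercive, and its gradient is $L$-Lipschitz.*

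**Proof.** The iterates for $f$, divided by $A$, are the iterates for $\varphi$ with tolerances $\epsilon_k/A^2$. So we may work with $\varphi$ and assume that $\sum\epsilon_k\le\delta\beta^2/4$, where $\beta$ is a small constant depending only on $\delta$ and $\rho$. Take $x_0$ in the nonempty open set

$$0<|w_0|<\beta,\qquad1/20<z_0<1/10,\qquad\varphi(x_0)<\delta\beta^2/2.$$

Summing (1.3) gives $\sum\|s_k\|^2\le\beta^2$.

We first show that every index is admissible. The index $0$ is admissible, because $\psi_0=-\chi_0=O(\beta)$ by (4.2). Also $\xi_0=O(\beta)$. Suppose that $0,\ldots,k$ are admissible. Then $0<m_{k+1}\le\|s_k\|\le\beta$, and (4.5) gives

$$H(z_{k+1},\xi_{k+1})=H(z_0,0)+O(\beta^2),$$

uniformly in $k$. Since $1/1600\le H(z_0,0)\le1/390$, for small $\beta$ we obtain

$$1/3200\le H(z_{k+1},\xi_{k+1})\le1/324. \tag{4.6}$$

By (4.4), the point $(z_{k+1},\xi_{k+1})$ lies in $[-1/2,1/2]^2$, where $H\ge z^2/4+\xi^2/2$. Hence $|z_{k+1}|\le1/9$ and $|\xi_{k+1}|\le1/12$. For small $\beta$ this gives $|\psi_{k+1}|\le1/8$, which completes the induction.

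We now have $\sum\tau_k^2<\infty$. Thus $w_k\to0$, and by (4.5) and (4.6), $H(z_k,\xi_k)$ converges to some $h\in[1/3200,1/324]$. As $\{\epsilon_k\}$ is nonincreasing, (4.3) gives $m_k\ge\min\{m_0,c_3\sqrt{\epsilon_k}\}$. Therefore $\sum\tau_k=\infty$.

The points $(z_k,\xi_k)$ stay away from the origin. By (4.4), their polar angles $\vartheta_k$ can be chosen so that

$$\vartheta_{k+1}-\vartheta_k=-\tau_k\,\frac{z_kG(z_k)/4+\xi_k\tan\xi_k}{z_k^2+\xi_k^2}+O(\tau_k^2)\le-\frac{\tau_k}2+O(\tau_k^2).$$

So $\vartheta_k\to-\infty$ with increments tending to zero, and every angle is a cluster value modulo $2\pi$. In the square $[-1/2,1/2]^2$, the function $H$ increases strictly along each ray from the origin. It follows that the cluster set of $(z_k,\xi_k)$ is the whole closed curve $H=h$ in this square. The cluster set of $x_k$ is therefore

$$\{0\}\times[-z_*,z_*],\qquad z_*=\sqrt{1-e^{-4h}}>0,$$

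and $\varphi$ vanishes on it.

Theorem 4.1 is proved.

***Remark* 4.1.** The conjugate gradient term is responsible for this failure. Suppose that Assumption 3.1(i) holds, and use $d_k=-g_k$ with exact data and the same line search. Convexity gives $\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2+\|s_k\|^2$ for $x^*\in X^*$. Moreover $\sum\|s_k\|^2<\infty$ by (3.1), and $g_k\to0$ by the proof of Lemma 3.1. The quasi-Fejér argument of [8] then shows that $x_k$ converges for every summable $\{\epsilon_k\}$.

**5. Application to nonsmooth convex optimization.** Let $F\colon R^n\to R$ be convex and let $\lambda>0$. The Moreau–Yosida regularization

$$f(x)=\min_{u\in R^n}\Big\{F(u)+\frac1{2\lambda}\|u-x\|^2\Big\} \tag{5.1}$$

is convex, has a $(1/\lambda)$-Lipschitz gradient, and has the same minimizers as $F$. As in [19], an inner method returns a point $p^a=p^a(x,\epsilon)$ such that

$$f^a(x,\epsilon):=F(p^a)+\frac1{2\lambda}\|p^a-x\|^2\le f(x)+\epsilon, \tag{5.2}$$

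and one puts $g^a(x,\epsilon)=(x-p^a)/\lambda$.

**Lemma 5.1** ([11], Lemma 3.1)**.** *Under (5.2), we have $0\le f^a(x,\epsilon)-f(x)\le\epsilon$ and $\|g^a(x,\epsilon)-g(x)\|\le\sqrt{2\epsilon/\lambda}$.*

Thus (1.4) makes the errors in the proximal points summable, which is Rockafellar's criterion for the proximal point method [15]. The same condition is exact for the hybrid method.

**Theorem 5.1.** *Fix $\lambda,\delta>0$, $\rho,\rho_1\in(0,1)$ and a positive summable sequence $\{\epsilon_k\}$. The following statements are equivalent.*

(a) *Condition (1.4) holds.*

(b) *For every $n$, every convex $F\colon R^n\to R$ that has a minimizer, every $x_0$ and every choice of $p^a$ satisfying (5.2), the iterates of Algorithm 3.1 applied to (5.1) converge to a minimizer of $F$.*

**Proof.** By Lemma 5.1, Assumption 3.1 holds with $L=1/\lambda$ and $\mu=\sqrt{2/\lambda}$. So (a) implies (b) by Theorem 3.1.

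Suppose that (a) fails. Let $n=1$ and $c=\min\{1/\sqrt\delta,\sqrt{2/\lambda}\}$, and put

$$F(x)=\max\{|x|-A,0\},\qquad A=1+(1+\lambda)c\max_ke_k.$$

Starting from $x_0=0$, define $x_{k+1}=x_k+s_k$ with $ce_k/2\le|s_k|\le ce_k$. Move to the right until $1$ is passed, then to the left until $-1$ is passed, and so on. There are infinitely many turns, because $\sum e_k=\infty$. Choose the lengths so that the points $x_k$ are distinct.

Set $p^a(x_k,\epsilon_k)=x_k+\lambda s_k$, and let $p^a$ be exact at all other arguments. The points $x_k$ and $x_k+\lambda s_k$ lie in $[-A,A]$, and $\lambda s_k^2/2\le\epsilon_k$. Hence (5.2) holds and $g_k^a=-s_k$.

In one dimension the numerator in (1.2) vanishes, so $d_k=s_k$ and the first trial stepsize is $1$. For this stepsize, the left side of (1.3) is at most $\rho_1\epsilon_k$ and the right side is at least $\epsilon_k$. The algorithm therefore generates the nonconvergent sequence $\{x_k\}$.

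Theorem 5.1 is proved.

For small $\lambda$, solving the inner problems exactly does not remove the need for (1.4).

***Corollary* 5.1.** *There is $\lambda_0>0$, depending only on $\delta$ and $\rho$, with the following property. Let $0<\lambda<\lambda_0$ and let $\{\epsilon_k\}$ be as in Theorem 4.1. Then there is a convex $F\colon R^2\to R$ with a nonempty compact set of minimizers for which Algorithm 3.1, applied to (5.1) with exact proximal points, fails to converge from a nonempty open set of initial points.*

**Proof.** Take $f$ from Theorem 4.1 and put $\lambda_0=1/L$. The conjugate $f^*$ is $(1/L)$-strongly convex. So $f^*-\frac\lambda2\|\cdot\|^2$ is closed, proper and strongly convex, and its conjugate $F$ is finite and convex. The regularization (5.1) of $F$ has conjugate $F^*+\frac\lambda2\|\cdot\|^2=f^*$, and hence equals $f$. Theorem 4.1 now applies.

Corollary 5.1 is proved.

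**6. Conclusions.** Summable tolerances do not make the iterates of the inexact hybrid HS and PRP method converge on convex problems. Summable square roots do, in finite dimension, provided that the gradient is Lipschitz continuous and a minimizer exists. This condition cannot be weakened for the Moreau–Yosida version. For nonincreasing tolerances it cannot be weakened even with exact data.

Two points remain open here. The constant in Theorem 2.1 comes from a compactness argument, and we have no explicit value for it. We also have not characterized the nonmonotone tolerances that guarantee convergence when the data are exact.

1. *Absil P.-A., Mahony R., Andrews B.* Convergence of the iterates of descent methods for analytic cost functions // SIAM J. Optim. – 2005. – **16**. – P. 531–547.
2. *Arora S., Li Z., Panigrahi A.* Understanding gradient descent on the edge of stability in deep learning // Proc. 39th Int. Conf. Machine Learning. – 2022.
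3. *Attouch H., Bolte J., Svaiter B. F.* Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods // Math. Program. – 2013. – **137**. – P. 91–129.
4. *Bargetz C., Reich S., Zalas R.* Convergence properties of dynamic string averaging projection methods in the presence of perturbations // arXiv:1703.07803.
5. *Böhm A., Daniilidis A.* Ubiquitous algorithms in convex optimization generate self-contracted sequences // arXiv:2003.04201.
6. *Bolte J., Daniilidis A., Ley O., Mazet L.* Characterizations of Łojasiewicz inequalities and applications // arXiv:0802.0826.
7. *Bolte J., Pauwels E.* Curiosities and counterexamples in smooth convex optimization // arXiv:2001.07999.
8. *Burachik R., Graña Drummond L. M., Iusem A. N., Svaiter B. F.* Full convergence of the steepest descent method with inexact line searches // Optimization. – 1995. – **32**. – P. 137–146.
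9. *Daniilidis A., David G., Durand-Cartagena E., Lemenant A.* Rectifiability of self-contracted curves in the Euclidean space and applications // J. Geom. Anal. – 2015. – **25**. – P. 1211–1239.
10. *Daniilidis A., Deville R., Durand-Cartagena E.* Metric and geometric relaxations of self-contracted curves // arXiv:1802.09637.
11. *Fukushima M., Qi L.* A globally and superlinearly convergent algorithm for nonsmooth convex minimization // SIAM J. Optim. – 1996. – **6**. – P. 1106–1120.
12. *Gupta C., Balakrishnan S., Ramdas A.* Path length bounds for gradient descent and flow // arXiv:1908.01089.
13. *Jin W., Censor Y., Jiang M.* Bounded perturbation resilience of projected scaled gradient methods // arXiv:1507.07302.
14. *Manselli P., Pucci C.* Maximum length of steepest descent curves for quasi-convex functions // Geom. Dedicata. – 1991. – **38**. – P. 211–227.
15. *Rockafellar R. T.* Monotone operators and the proximal point algorithm // SIAM J. Control and Optim. – 1976. – **14**. – P. 877–898.
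16. *Stepanov E., Teplitskaya Y.* Self-contracted curves have finite length // J. London Math. Soc. – 2017. – **96**. – P. 455–481.
17. *Zhang L., Zhou W., Li D.* A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence // IMA J. Numer. Anal. – 2006. – **26**. – P. 629–640.
18. *Zhang L., Zhou W., Li D.* Some descent three-term conjugate gradient methods and their global convergence // Optim. Methods and Software. – 2007. – **22**. – P. 697–711.
19. *Zhou W.* A globally and R-linearly convergent hybrid HS and PRP method and its inexact version with applications // Ukr. Mat. Zh. – 2015. – **67**.
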